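# Constitutions Against Polarization by Design: What Voting Rules Can and Cannot Do About a Persuading Elite

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunievsky (2025) shows that majority rule leads an elite that can buy lasting changes in opinion to push society toward an even split. We ask how much any constitution can prevent. Issues are binary, the elite is patient and has convex persuasion costs, and the constitution must obey majorities of a given size $q>1/2$.

When the elite's goals are independent fair coins revealed period by period, we compute exactly the smallest gain to which it can be held, both for memoryless rules and for arbitrary ones, and we construct optimal rules. With cost $kx^2$ and stakes $H$, a cooling-off rule stops all persuasion if $k>2H/(2q-1)^2$. Below this threshold, no constitution does. The same formulas give a floor on the long-run share of contested issues, which is tight when issues are many and persuasion is not too cheap.

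Among memoryless rules, a uniformly random quota is within a factor of two of optimal for every cost and information structure, provided goals are unbiased and issues are independent. No memoryless rule with different decision probabilities achieves any finite factor. For fair-coin goals, we also find the optimum up to constants for deterministic memoryless rules, and for arbitrary rules facing perfect foresight.

## 1 Introduction

A voting rule is usually judged by how it aggregates given opinions. When those in power can buy opinions, the rule has a second role. It sets the price of controlling policy, and so determines which opinions get bought.

Kunievsky (2025) makes this point for majority rule, motivated by the falling cost of AI persuasion. An elite that is unsure what it will want tomorrow moves support toward one half, where a negligible push selects either policy. That paper keeps the voting rule fixed and closes by asking whether institutions can redirect the incentive. Changing the quota does not help, because the elite can hold opinion at the new quota. We therefore ask: *what is the best that any constitution can do?*

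We keep Kunievsky's persuasion technology and allow any number of binary issues. A constitution may use lotteries, remember the past, and link issues. Its only obligation is to enact every policy supported by a share $q$ of the public. We measure the elite's long-run gain from persuasion, which we call its *rent*, and the division it leaves behind. In our baseline, its preferred policies are independent fair coins, observed one period at a time.

We first solve the baseline problem exactly, for memoryless constitutions (Proposition 1) and for all constitutions (Proposition 4). In each case we give a strategy that earns the stated rent against every rule in the class, and a rule that concedes no more. We then turn these values into floors on polarization (Proposition 6).

A constitution is written before the persuasion technology is known. Proposition 2 shows that, among memoryless rules, this ignorance costs at most a factor of two. The constitution should draw its quota uniformly between $1-q$ and $q$ after the vote. The guarantee allows any persistence of the elite's goals and any ability to forecast them, as long as goals are unbiased and issues independent. It also characterizes the rule.

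The table gives the smallest rent per issue for the cost $kx^2$, as the elite's relative reach $\theta=\sqrt{H/k}/(2q-1)$ tends to zero. Goals are independent fair coins, there are $d$ issues, and a rent of $H/2$ means free control of policy.

| Constitutions allowed | Foresight | Smallest rent |
|---|---|---|
| Memoryless, deterministic, issue by issue | none | $H/2$ |
| Memoryless, deterministic | none | $\Theta\big(H(\theta+d^{-1/2})\big)$ |
| Memoryless | none | $(1+o(1))H\theta^2/4$ |
| All | none | $0$ |
| All | perfect | $\Theta(H\theta^{2/3})$ |

Apart from Kunievsky's paper, three bodies of work are closest to ours. The first studies the manipulation of a single election (Gibbard, 1977; Birrell and Pass, 2011; Carroll, 2013; Heilman, 2020). Our manipulator acts repeatedly, so the profile it attacks is one it built earlier. The second studies design against costly manipulation. Using a lottery to offset the gain from manipulating a score is an idea of Braverman and Garg (2020) and Perez-Richet and Skreta (2022). Jackson and Sonnenschein (2007) link decisions to relax incentive constraints, and Bergemann, Gan and Li (2023) design robust rules against a Bayesian persuader. The third is topological. Berker et al. (2026) use Sperner's lemma to find profiles that border on every outcome, and Vander Woude et al. (2023) bound the number of outcomes in a small ball. Our Lemma 1 adds what a dynamic elite needs: profitable moves that change few coordinates and can be repeated forever.

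Section 2 sets up the model and treats memoryless constitutions. Section 3 adds memory, Section 4 turns to polarization, and Section 5 discusses the scope of the results.

## 2 Constitutions without Memory

There are $d\ge1$ issues and periods $t=1,2,\dots$. Opinion is a vector $p_t\in[0,1]^d$, where $p_{ti}$ is the support for policy 1 on issue $i$. The initial opinion $p_0$ is arbitrary. In period $t$, the elite observes its preferred policies $s_t\in\{0,1\}^d$ and chooses $p_t$. The constitution then selects $y_t\in\{0,1\}^d$, and the elite receives
$$u_t=\frac1d\sum_{i=1}^d\Big[H\,\mathbf 1\{y_{ti}=s_{ti}\}-c(p_{ti}-p_{t-1,i})\Big],\qquad H>0 .$$
The elite may use the whole history and may randomize privately. In the **baseline**, the $s_{ti}$ are independent fair coins and the elite has no advance information. All results concern the baseline unless stated otherwise.

**Assumption 1.** The cost $c:\mathbb R\to[0,\infty)$ is even and convex, and vanishes only at $0$.

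Let $\Delta>0$ solve $c(\Delta)=H$. The cost of moving opinion by $x$ in $n\geq1$ equal steps is
$$C_n(x)=n\,c(x/n).$$
Set $C_0(0)=0$ and $C_0(x)=\infty$ for $x\neq0$.

Fix $q\in(\tfrac12,1]$ and write $a=1-q$, $b=q$ and $w=b-a$. We call $[a,b]$ the *window*, and write $\bar p$ for the point of the window nearest to $p$.

**Definition 2.1 (Constitution).** A constitution is a Borel rule that assigns a lottery over $y_t$ to each history $(p_0,\dots,p_t,y_1,\dots,y_{t-1})$. It must set $y_{ti}=1$ if $p_{ti}\ge b$, and $y_{ti}=0$ if $p_{ti}\le a$. It is *memoryless* if the lottery is a fixed function of $p_t$. In that case $F_i(p)$ denotes the probability of policy 1 on issue $i$, and the rule is *issue by issue* if each $F_i$ depends only on $p_i$.

**Definition 2.2 (Rent).** Let $V_\beta(F)$ be the supremum over strategies of $(1-\beta)\sum_t\beta^{t-1}\mathrm E u_t$ under constitution $F$. The rent is
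$$r(F)=\limsup_{\beta\to1}V_\beta(F)-H/2 .$$

An elite that never persuades earns $H/2$, so $0\le r(F)\le H/2$. Majority rule concedes the full $H/2$. So does every deterministic, memoryless, issue-by-issue rule, since on each issue there are arbitrarily close opinions with opposite outcomes.

*Remark.* Kunievsky allows $\Pr(s_{ti}=1)=\pi$. If rent is measured against $H\max\{\pi,1-\pi\}$, the value of the best constant policy, then $\pi=\frac12$ is the worst case for every constitution. Indeed, an elite with fair coins can generate $\pi$-coins that differ from them with probability $|\pi-\frac12|$. It can then imitate the biased elite, losing at most $H|\pi-\frac12|$. Our exact values are therefore also minimax values when $\pi$ is unknown.

### 2.1 The Optimal Rule

Define
$$R=\sup_{n\ge1}\frac{H-n\,c(w/n)}{n+1}.\tag{1}$$
Letting $n\to\infty$ shows that $R\ge 0$. Let $\Psi(x)=0$ for $x\le0$, and
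$$\Psi(x)=\min\Big\{H,\ \inf_{n\ge1}\big[(n+1)R+C_n(x)\big]\Big\}\quad\text{for }x>0 .$$

**Proposition 1 (Smallest rent without memory).** *For every $d$, every memoryless constitution has rent at least $R$. Equality holds for the rule that enacts policy 1 on each issue with probability*
$$f(p)=\frac12+\frac{\Psi(p-a)-\Psi(b-p)}{2H}.\tag{2}$$

Appendix A.2 contains the proof. The rule (2) is monotone and treats the two policies symmetrically. The rent $R$ is positive exactly when $H>w\,c'(0+)$, which always holds for quadratic costs.

To see where (1) comes from, let the elite walk on $n+1$ equally spaced points of the window, always stepping toward the policy it wants. An interior position reveals nothing about its goal, so no rule can act against it there. At the endpoints, the constitution must give it what it wants. The rule (2) ensures that no other strategy beats the best such walk.

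### 2.2 One Rule for All Elites

The rule (2) depends on $H$ and $c$, and is built for the baseline. We now drop this knowledge.

An *environment* specifies $H$, a cost $c$, and for each issue a process of states and signals. These processes are independent across issues, and $\Pr(s_{ti}=1)=\frac12$ for all $t$ and $i$. The elite observes the signals up to the current period. States may depend on one another over time in any way, and signals may reveal any part of the future. Rent is defined as before.

**Definition 2.3 (Uniform quota).** After each vote, the constitution $U$ draws a quota uniformly from $[a,b]$. It enacts policy 1 on each issue whose support exceeds the quota. Thus $U_i(p)=(\bar p_i-a)/w$.

**Proposition 2 (A universal rule).**

1. *In every environment, $r(U)\le2\,r(F)$ for every memoryless constitution $F$. The constant 2 cannot be lowered.*
2. *Let $F$ be memoryless. Suppose that, for some finite $K$, we have $r(F)\le K\,r(U)$ in the baseline for all $H$ and all strictly convex costs satisfying Assumption 1. Then $F_i=U_i$ for every $i$.*

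Appendix A.3 contains the proof. In part 1, the rival $F$ may be tailored to the environment, may link issues, and need not be monotone. The elite takes its plan for $U$ and shifts it by a secret random amount. Averaged over this shift, every rule looks like the uniform quota at half strength, and expected costs are at least halved too.

For $q=1$, the rule $U$ is random dictatorship on each issue. Proposition 2 therefore characterizes random dictatorship over two alternatives by its resistance to persuasion.

### 2.3 Deterministic Rules

A society may refuse to decide by lot. It can still deny the elite free control if it links many issues.

Call a quota $\kappa\in[a,b]$ *uncrowded* at $p$ if
$$\#\{i:|p_i-\kappa|<\lambda\}\le4d\lambda/w\qquad\text{for all }\lambda>0.$$
We show that such a quota always exists. The **floating quota** takes the uncrowded $\kappa$ nearest to $\frac12$, choosing the lower one in a tie, and sets $y_i=\mathbf 1\{p_i>\kappa\}$. It uses no knowledge of $H$ or $c$, and it is majority rule whenever $\frac12$ is uncrowded.

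**Proposition 3 (Smallest rent without lotteries).** *Every deterministic memoryless constitution satisfies*
$$r(F)\ \ge\ \max\Big\{\sup_{n\ge1}\frac{H-c(w/n)}{n+1},\ \frac{H}{4\sqrt d}\Big\}\ \ge\ \frac H{12}\min\Big\{1,\ \frac\Delta w+\frac1{\sqrt d}\Big\}.$$
*The floating quota has rent at most $H\big(4\Delta/w+1/\sqrt d\big)$.*

The first bound differs from (1) by a missing factor $n$. Without lotteries, the elite need only pay for the steps that change a decision. This is not obvious for linked rules, where moving one issue may change every outcome. The next lemma handles that difficulty.

**Lemma 1 (Repeatable sparse moves).** *Let $G=\{0,\dots,n\}^d$ with $n\geq1$. Let $F:G\to\{0,1\}^d$ satisfy $F_i(z)=0$ when $z_i=0$, and $F_i(z)=1$ when $z_i=n$. There is a map $M:G\times\{0,1\}^d\to G$ such that, for independent uniform $z$ and $s$ and for every $i$:*

- *(a) $M(z,s)$ is uniform on $G$;*
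- *(b) $|M(z,s)_i-z_i|\le1$, with equality having probability $1/(n+1)$;*
- *(c) $\Pr\big(F_i(M(z,s))=s_i\big)=\frac12+\frac1{n+1}$.*

Appendix A.4 proves both statements.

## 3 Constitutions with Memory

### 3.1 Cooling Off

A constitution with memory sees the direction in which opinion has moved, so it can defeat the walk of Section 2.1. A **cooling-off rule** uses very little memory. On each issue where $p_{ti}\in(a,b)$, it enacts policy 1 with a probability $\varphi(p_{t-1,i})$ set by the previous period's opinion.

Define
$$\widehat R=\sup_{n\ge0,\ 0\le x\le w}\frac{H-c(x)-c(w-x)-2C_n(x)}{2(n+1)}\ \ge\ 0.\tag{3}$$

**Proposition 4 (Smallest rent over all constitutions).**

1. *For every $d$, every constitution has rent at least $\widehat R$. A cooling-off rule attains $\widehat R$.*
2. *If $H<2c(q-\frac12)$, then under this rule the elite's unique optimal play is never to persuade, for every $\beta\in(0,1)$ and every $p_0$.*
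3. *If $H>2c(q-\frac12)$ and $c'(0+)=0$, then every constitution has positive rent.*

Appendix A.5 contains the proof. Longer memory and linking thus give no further reduction in rent. The strategy behind (3) spends $n$ periods moving opinion a distance $x$ into the window, regardless of the state. It then jumps to the edge that the elite prefers. The approach reveals nothing, and the jump must be obeyed.

For $c(x)=kx^2$, persuasion can be stopped if
$$q>\frac12+\sqrt{\frac H{2k}},$$
and cannot be stopped for a patient elite if the inequality is strictly reversed. As persuasion gets cheaper, a constitution must be prepared to overrule larger majorities. Once $k<2H$, even a constitution bound only by unanimity leaves a positive rent.

*Remark.* Part 2 extends to Kunievsky's two alternating elites with $\pi=\frac12$. The proof shows that inaction uniquely maximizes the mover's current payoff. If nobody persuades later, each elite expects $H/2$ per period from every opinion. Inaction is therefore a Markov-perfect equilibrium. By backward induction, it is the unique subgame-perfect outcome for every finite horizon.

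### 3.2 An Elite with Foresight

Cooling off works because the elite does not know what it will want next. Better forecasting removes this advantage.

Let $\rho$ be the smaller of $1$ and the unique positive solution of $c(w\rho^2)=H\rho$. For quadratic costs, $\rho=\min\{1,(\Delta/w)^{2/3}\}$.

**Proposition 5 (Perfect foresight).** *Suppose the states are independent fair coins and the elite knows them all in advance. Then every constitution has rent at least $H\rho/36$, and the uniform quota has rent at most $3H\rho/2$.*

Appendix A.6 contains the proof. Against perfect foresight, no constitution removes the rent, however costly persuasion is. Memory and linking improve on the uniform quota by at most a constant factor.

## 4 Long-Run Polarization

We return to the baseline. A *patient play* is a family of strategies, one for each $\beta$, whose payoff falls short of $V_\beta(F)$ by $o(1)$ as $\beta\to1$. For a function $g$ of opinion, write
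$$\langle g\rangle=(1-\beta)\sum_{t\geq1}\beta^{t-1}\frac1d\sum_i\mathrm E\,g(p_{ti}).$$
Let $m(p)=|p-\bar p|$ be the amount by which the majority exceeds $q$. Call an issue *contested* if $m(p)<\Delta$, that is, if its majority is smaller than $q+\Delta$.

**Proposition 6 (The polarization floor).** *Let $r^*=R$ for the class of memoryless constitutions, and $r^*=\widehat R$ for the class of all constitutions. The following hold for every patient play, as $\beta\to1$.*

1. ***Floor.** Under every constitution in the class, the contested share $\langle\mathbf 1\{m<\Delta\}\rangle$ is at least $2r^*/H-o(1)$. If $\Delta\ge1-q$, the average majority $\langle\max\{p,1-p\}\rangle$ is at most $3q-1+o(1)$.*
2. ***Attainment.** Suppose $\Delta\le1-q$. For every $\varepsilon>0$ and all large $d$, some constitution in the class has rent at most $r^*+\varepsilon$ and contested share at most $2r^*/H+\varepsilon+o(1)$.*
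3. ***Pull without linking.** If $R>0$, then $\langle m\rangle\to0$ under every memoryless issue-by-issue constitution.*

Appendix A.7 contains the proof. Part 1 is an impossibility result for cheap persuasion. If majorities of 55% must be obeyed and $c(0.45)\le H$, the long-run average majority is at most 65% under every constitution.

Part 3 shows that Kunievsky's polarization pull is not special to majority rule. With quadratic costs, every memoryless issue-by-issue rule draws all issues to the window, even the rule that minimizes rent.

Linking can weaken this pull substantially. Take $H=1$, $c(x)=100x^2$ and $q=\frac23$. With many issues, the contested share under a memoryless rule can be cut from 100% to about 4.3%, and no further. The rule in part 2 concedes a few issues to the elite as long as there is consensus on the rest. That consensus is itself manufactured, so we use the rule to show that the floor is exact and do not recommend it.

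## 5 Conclusions

In the baseline model, the protection that institutions can offer has an exact limit. With quadratic costs, a cooling-off rule removes the polarization pull above an explicit cost threshold, and below it every constitution leaves a rent. A designer who must use a memoryless rule and does not know the technology has essentially one choice with a bounded guarantee, the uniform quota.

The analysis has several limits. Issues are binary, opinion changes only through persuasion, and the constitution cannot itself be amended by the elite. Rent measures the elite's net gain and is not a measure of voters' welfare. Competition between elites is covered only where cooling off stops persuasion altogether. Finally, Propositions 3 and 5 determine the optimum only up to constant factors.

## References

Aumann, R. J. and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.

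Bergemann, D., T. Gan and Y. Li (2023). Managing persuasion robustly: The optimality of quota rules. arXiv:2310.10024.

Berker, R. E., V. Conitzer, E. Hartman, J. Liu and C. Oesterheld (2026). How many votes is a lie worth? Measuring strategyproofness through resource augmentation. arXiv:2602.22838.

Birrell, E. and R. Pass (2011). Approximately strategy-proof voting. *IJCAI*.

Braverman, M. and S. Garg (2020). The role of randomness and noise in strategic classification. arXiv:2005.08377.

Carroll, G. (2013). A quantitative approach to incentives: Application to voting rules. Working paper.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica* 45, 665–681.

Heilman, S. (2020). Designing stable elections: A survey. arXiv:2006.05460.

Jackson, M. O. and H. F. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica* 75, 241–257.

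Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly* 104, 545–550.

Kunievsky, N. (2025). Polarization by design: How elites could shape mass preferences as AI reduces persuasion costs. arXiv:2512.04047.

Perez-Richet, E. and V. Skreta (2022). Test design under falsification. *Econometrica* 90, 1109–1142.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 197–208.

Vander Woude, J., P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran (2023). Neighborhood variants of the KKM lemma, Lebesgue covering theorem, and Sperner's lemma on the cube. arXiv:2306.12593.

## Appendix A: Proofs

### A.1 Preliminaries

Convexity implies that $c(x)/x$ is nondecreasing on $(0,\infty)$, that $c(x+y)\ge c(x)+c(y)$ for $x,y\geq0$, and that
$$C_{n+n'}(x+y)\le C_n(x)+C_{n'}(y).\tag{4}$$

Suppose $\sum_{t\le\tau}\mathrm Eu_t\le\tau v+K$ for all $\tau$. Summation by parts bounds the normalized discounted payoff by $v+(1-\beta)K$. The same holds with the inequalities reversed. One-time costs therefore do not affect rent. Our absolute lower bounds use stationary or periodic strategies, so they also hold with $\liminf$ in Definition 2.2. Several use non-revealing play in the spirit of Aumann and Maschler (1995).

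Write $\sigma=2s-1$. A lottery that enacts policy 1 with probability $f$ matches $s$ with probability $\frac12+\sigma(f-\frac12)$.

For a simple symmetric random walk $S_n$,
$$\sqrt{n/2}\le\mathrm E|S_n|\le\sqrt n,\qquad \mathrm E\max_{0\le j\le n}S_j\le\mathrm E|S_n|.\tag{5}$$
The first inequality is Szarek's (1976), and the last follows from the reflection principle.

The next lemma is the usual verification argument for average rewards.

**Lemma 2 (Verification).** *Consider a one-issue rule that enacts policy $s$ with probability $f_s(p,p')$ when opinion moves from $p$ to $p'$. For a bounded Borel function $h$, put*
$$A_s(p)=\sup_{p'}\big\{Hf_s(p,p')-c(p'-p)+h(p')\big\}-h(p).$$
*If $A_0+A_1\le H+2r$ everywhere, then applying the rule to each issue gives rent at most $r$.*

*Proof.* Given the past, $s_{ti}$ is a fair coin. The payoff on issue $i$ plus $h(p_{ti})-h(p_{t-1,i})$ therefore has conditional mean at most $H/2+r$. Sum over $i$ and $t$. ∎

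### A.2 Proof of Proposition 1

**Step 1 (Lower bound).** Fix $n$ and put $x_j=a+jw/n$ for $0\le j\le n$. Independently on each issue, the elite draws a uniform starting point on this grid. In each period it steps up if $s=1$ and down if $s=0$. It stays put when the step would leave the grid.

Suppose the previous position is uniform. Each interior point is then reached with probability $1/(2(n+1))$ together with each state. The top is reached with probability $1/(n+1)$, always with $s=1$. The bottom is reached with the same probability, always with $s=0$. So the new position is uniform, and the state is fair given an interior position.

The other issues are independent of this one. Any memoryless rule therefore matches the state with probability
$$\frac2{n+1}+\frac12\cdot\frac{n-1}{n+1}=\frac12+\frac1{n+1}.$$
The elite moves with probability $n/(n+1)$, at cost $c(w/n)$. Its rent is at least $(H-C_n(w))/(n+1)$.

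**Step 2 (Properties of $\Psi$).** The function $\Psi$ is nondecreasing with values in $[0,H]$. By (1), $(n+1)R+C_n(w)\ge H$ for all $n$, so $\Psi(x)=H$ for $x\ge w$. Hence (2) is a constitution. The same inequality and (4) give $\Psi(x)+\Psi(w-x)\ge H$.

Let $D(x)=\sup_{x'}\{\Psi(x')-c(x'-x)\}-\Psi(x)$. There are three bounds.

- If $x\le0$, then $D(x)\le2R$, because $\Psi(x')\le2R+c(x')$ for $x'>0$.
- If $x\ge w$, then $D(x)=0$.
- If $0<x<w$, then $D(x)\le R$. This is clear when $\Psi(x)=H$. Otherwise, (4) gives $\Psi(x')\le(n+1)R+C_n(x)+R+c(x'-x)$ for every $n$, and we take the infimum over $n$.

Thus $D(x)+D(w-x)\le2R$ for all $x$.

**Step 3 (Verification).** Set
$$h(p)=\tfrac12\big[\Psi(p-a)+\Psi(b-p)-H\big].$$
This function is nonnegative and vanishes outside $(a,b)$. It satisfies $Hf(p)+h(p)=\Psi(p-a)$ and $H(1-f(p))+h(p)=\Psi(b-p)$. Therefore
$$A_0(p)+A_1(p)\le H+D(p-a)+D(b-p)\le H+2R,$$
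and Lemma 2 applies. ∎

### A.3 Proof of Proposition 2

**Step 1 (Independent issues).** Take any strategy under $U$. For each issue $i$, let the elite run a separate copy of it. This copy uses the true signals for $i$, and privately simulated lotteries and signals for the other issues. Keep only its $i$th coordinate.

The law of $(s_{ti},p_{ti})_t$ is unchanged, and these processes are now independent across $i$. Replace each $p_{ti}$ by $\bar p_{ti}$. This preserves the decision probabilities under $U$ and does not raise costs after period 1.

**Step 2 (A random shift).** Draw independent $\xi_i$, uniform on $[-w,w]$, once and for all. Under $F$, play
$$\tilde p_{ti}=\overline{p_{ti}+\xi_i}.$$
Condition on the other coordinates of $\tilde p_t$, which are independent of $(s_{ti},p_{ti},\xi_i)$. Then $F_i$ becomes a function $g$ of one variable with $g(a)=0$ and $g(b)=1$. For $p\in[a,b]$,
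$$\mathrm E_\xi\, g(\overline{p+\xi})=\frac1{2w}\int_a^bg+\frac{p-a}{2w}.$$
Since $\mathrm E\sigma_{ti}=0$, constant terms drop out, and
$$\mathrm E\big[\sigma_{ti}(F_i(\tilde p_t)-\tfrac12)\big]=\tfrac12\,\mathrm E\big[\sigma_{ti}(U_i(p_t)-\tfrac12)\big].$$

For $a\le p<p'\le b$, the shifted move $Y=\overline{p'+\xi}-\overline{p+\xi}$ lies in $[0,p'-p]$. Its mean is
$$\int_p^{p'}\Pr(a<x+\xi<b)\,dx=\frac{p'-p}2.$$
Convexity gives $c(Y)\le Y\,c(p'-p)/(p'-p)$, so $\mathrm Ec(Y)\le\frac12c(p'-p)$.

After period 1, the elite thus keeps half of its policy gain and pays at most half of its cost. Period 1 adds a cost of at most $c(1)$. Hence
$$V_\beta(F)-\tfrac H2\ \ge\ \tfrac12\big(V_\beta(U)-\tfrac H2\big)-(1-\beta)c(1),$$
which gives $r(U)\le2r(F)$.

**Step 3 (The constant).** Let each issue's state alternate, starting from a fair coin that the elite observes. Take $c(x)=H(|x|/(\lambda w))^N$ with $0<\lambda<1$ and $N>1$.

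Under $U$, alternating between two points of the window at distance $\lambda^2w$ yields rent $H\lambda^2/2-H\lambda^N$. This can be made arbitrarily close to $H/2$.

Let $F$ toss a fair coin throughout $(a,b)$. On one issue, the elite gains $H/2$ in a period when opinion is at or beyond its preferred edge, and at most $0$ otherwise. Gaining in two consecutive periods costs at least $c(w)>H$. Each pair of periods therefore yields at most $H/2$, and $r(F)\le H/4$.

**Step 4 (Uniqueness).** In the baseline, take $c(x)=H|x|/w+\varepsilon x^2$. As $\sigma_{ti}$ is independent of $p_{t-1}$, the policy gain on issue $i$ under $U$ is
$$H\,\mathrm E\big[\sigma_{ti}(U_i(p_t)-U_i(p_{t-1}))\big]\le\frac Hw\,\mathrm E|p_{ti}-p_{t-1,i}|.$$
This is at most the cost. So $r(U)=0$, and hence $r(F)=0$.

Let $p$ and $p'$ differ only in coordinate $i$. By choosing between them according to $s_{ti}$, the elite secures rent
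$$\frac{H|F_i(p)-F_i(p')|-c(p_i-p_i')}{2d}.$$
This must be nonpositive. Letting $\varepsilon\to0$ shows that $F_i$ is $(1/w)$-Lipschitz in $p_i$. It equals $0$ at $a$ and $1$ at $b$, so $F_i=U_i$. ∎

### A.4 Proofs of Lemma 1 and Proposition 3

**Step 1 (Proof of Lemma 1).** We construct maps $M^j(z,s_1,\dots,s_j)$ that change only the first $j$ coordinates, satisfy (a), and satisfy (b) and (c) for $i\le j$. Start with $M^0(z)=z$.

Given $M^{j-1}$, fix $s_{<j}$ and all coordinates of $z$ except $z_j$. The bit $F_j(M^{j-1}(z,s_{<j}))$ is $0$ at $z_j=0$ and $1$ at $z_j=n$. Let $\ell$ be the least index such that the bit is $0$ at $\ell$ and $1$ at $\ell+1$. If $z_j\in\{\ell,\ell+1\}$, obtain $z'$ from $z$ by setting $z'_j=\ell+s_j$. Otherwise let $z'=z$. Define
$$M^j(z,s_{\le j})=M^{j-1}(z',s_{<j}).$$

Conditional on the fixed variables, $z'_j$ is uniform. So $(z',s_{<j})$ has the same law as $(z,s_{<j})$. This preserves (a). Since $z_i'=z_i$ for $i<j$, it also preserves (b) and (c) for those $i$.

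Coordinate $j$ moves by one with probability $\frac2{n+1}\cdot\frac12$, and otherwise stays. If $z_j\in\{\ell,\ell+1\}$, the $j$th outcome equals $s_j$. Otherwise it is independent of $s_j$. This gives (b) and (c) for $i=j$. Take $M=M^d$.

**Step 2 (First lower bound).** Identify $G$ with the grid of mesh $w/n$ on $[a,b]^d$. Draw $z_0$ uniformly and play $z_t=M(z_{t-1},s_t)$. By (a), the lemma applies in every period. The rent is $(H-c(w/n))/(n+1)$.

For $n=\lceil2w/\Delta\rceil$ we have $c(w/n)\le H/2$, so the rent is at least
$$\frac{H\Delta}{4(w+\Delta)}\ge\frac H8\min\{1,\Delta/w\}.$$

**Step 3 (Second lower bound).** The Poincaré–Miranda theorem states that a continuous map $g:[a,b]^d\to\mathbb R^d$ has a zero if each $g_i$ is nonpositive on $\{p_i=a\}$ and nonnegative on $\{p_i=b\}$ (see Kulpa, 1997). Apply it to the multilinear interpolation of $2F-\mathbf 1$ on a grid of mesh $\varepsilon$.

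It follows that $0$ is a convex combination of the sign vectors at the corners of one cell. Taking the inner product with one of these vectors shows that some two have nonpositive inner product. Their outcomes differ on $j\ge d/2$ issues.

Let the elite choose the better of these two corners in each period. By (5), its rent is at least
$$\frac H{2d}\mathrm E|S_j|-c(\varepsilon)\ge\frac H{4\sqrt d}-c(\varepsilon).$$
Let $\varepsilon\to0$. The last inequality in the proposition follows from $\max\{x/8,y/4\}\ge(x+y)/12$.

**Step 4 (An uncrowded quota exists).** We use the covering argument behind the Hardy–Littlewood maximal inequality. If no quota were uncrowded, $[a,b]$ would be covered by open intervals $I$, each containing more than $2d|I|/w$ of the $p_i$. A minimal finite subcover has total length at least $w$ and covers no point more than twice. Counting the $p_i$ then gives $2d>2d$, a contradiction.

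The uncrowded pairs $(p,\kappa)$ form a closed set, so the selection is well defined and Borel. No $p_i$ equals an uncrowded quota. Hence the floating quota obeys both supermajority requirements.

**Step 5 (Upper bound).** Let the elite move from $p$ to $p'$, and let $\kappa$ be the quota at $p'$. If $y_i\ne\mathbf 1\{p_i>\kappa\}$, then $|p'_i-p_i|\ge|p'_i-\kappa|$. At most $4d\Delta/w$ issues have $|p_i'-\kappa|<\Delta$, and each other such issue costs at least $H$. Therefore
$$d\,u_t\le\frac{4Hd\Delta}w+H\max_{\kappa'}\#\big\{i:\mathbf 1\{p_i>\kappa'\}=s_{ti}\big\}.$$

Order the issues by decreasing $p_i$. This order is independent of $s_t$. A quota that passes the first $j$ issues has $\#\{i:s_{ti}=0\}+S_j$ matches, where $S_j=\sum_{i\le j}\sigma_{ti}$. By (5), the maximum has mean at most $d/2+\sqrt d$. ∎

### A.5 Proof of Proposition 4

Write
$$B(p)=\tfrac12\big[H-c((b-p)_+)-c((p-a)_+)\big].$$

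**Step 1 (Lower bound).** On each issue, the elite repeats the following cycle of $n+1$ periods. From an edge, it moves a distance $x$ into the window in $n$ equal steps. It then jumps to $b$ if the current state is 1, and to $a$ otherwise.

In each of the first $n$ periods, the constitution's information is independent of the current state, so the policy payoff is $H/2$. In the last period it is $H$. The net gain per cycle is $B(a+x)-C_n(x)$, which gives the bound (3). For part 3, take $x=w/2$ and note that $C_n(x)\to x\,c'(0+)=0$.

**Step 2 (A potential).** For $p\in[a,b]$, let
$$h(p)=\max\Big\{0,\ \sup_{n\ge0,\ z\in[a,b]}\big[B(z)-C_n(z-p)-(n+1)\widehat R\big]\Big\}.$$
By (3) and symmetry, $h(a)=h(b)=0$. Extend $h$ by zero, so that $h(p)=h(\bar p)$. Put
$$g(p)=\sup_{p'}\{h(p')-c(p'-p)\}\ge0 .$$
We claim that
$$g(p)\le h(p)+\widehat R,\qquad B(p)\le h(p)+\widehat R.\tag{6}$$
For $p,p'$ in the window, the first inequality follows from $C_{n+1}(z-p)\le c(p'-p)+C_n(z-p')$. The second is the term $n=0$ in the definition of $h$. Both extend to all opinions, because $|\bar p'-\bar p|\le|p'-p|$ and $B(p)\le B(\bar p)$.

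**Step 3 (The rule).** Define
$$\alpha_1(p)=\big(H-c((b-p)_+)-g(p)\big)_+,\qquad\alpha_0(p)=\big(H-c((p-a)_+)-g(p)\big)_+,$$
$$\varphi(p)=\frac12+\frac{\alpha_1(p)-\alpha_0(p)}{2H}.$$
Both $\alpha_s$ lie in $[0,H]$, so $\varphi\in[0,1]$. Write $\varphi_1=\varphi$ and $\varphi_0=1-\varphi$. Considering separately $p'\le a$, $a<p'<b$ and $p'\ge b$ gives
$$A_s+h\le g+\max\{\alpha_s,H\varphi_s\}.$$
The difference $H\varphi_s-\alpha_s=(H-\alpha_0-\alpha_1)/2$ is the same in both states. Hence
$$A_0+A_1+2h\le2g+\max\{H,\alpha_0+\alpha_1\}.$$

If $\alpha_0+\alpha_1\le H$, the right side is $H+2g$. Otherwise both $\alpha_s$ are positive, and it is $H+2B$. In either case (6) gives $A_0+A_1\le H+2\widehat R$. Lemma 2 completes part 1.

**Step 4 (No persuasion).** Let $H<2c(w/2)$. Convexity gives $B<0$, so $\widehat R=0$ and $h=g=0$.

If $p\in(a,b)$, then $\alpha_0+\alpha_1<H$. Indeed, each term is below $H$, and if both are positive their sum is $H+2B$. In state $s$, staying earns $H\varphi_s>\alpha_s\geq 0$. Moving to the preferred edge or beyond earns at most $\alpha_s$. Any other move incurs a cost without improving the lottery.

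If $p\ge b$, then $\varphi=1$, and changing the policy costs at least $c(w)>H$. The case $p\le a$ is symmetric.

Staying thus uniquely maximizes the current payoff in each state. Its expected payoff is $H/2$ at every $p$, so moving has no future benefit either. ∎

### A.6 Proof of Proposition 5

The map $\rho\mapsto c(w\rho^2)/\rho$ increases strictly and continuously from $0$ to $\infty$. So $\rho$ is well defined and $c(w\rho^2)\le H\rho$, with equality if $\rho<1$.

**Step 1 (Lower bound).** Let $n=\lceil8/\rho^2\rceil\le9/\rho^2$, and divide time into blocks of $2n$ periods. On each issue, the elite targets the edge favored by the majority of states in the second half of the block, breaking ties by a fair coin. If it is at the other edge, it crosses in equal steps during the first half. It then stays at the target.

A crossing occurs with probability $\frac12$ and costs $C_n(w)\le c(w\rho^2)/\rho^2\le H/\rho$. The opinion path is independent of all states in first halves, so those periods yield policy payoff $H/2$. By (5), the second half gains $\frac H2\mathrm E|S_n|\ge H/\rho$. The rent is at least
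$$\frac1{2n}\cdot\frac H{2\rho}\ge\frac{H\rho}{36}.$$

**Step 2 (Upper bound).** The bound is trivial if $\rho=1$, so let $\rho<1$. Fix an issue and put $x_t=(\bar p_t-a)/w-\frac12\in[-\frac12,\frac12]$. Convexity gives $c(x)\ge c(\eta)(|x|/\eta-1)$ for every $\eta>0$. With $\eta=w\rho^2$,
$$c(p_t-p_{t-1})\ge\frac H\rho|x_t-x_{t-1}|-H\rho.\tag{7}$$

We use a discrete two-sided Skorokhod reflection. Let $L=\lfloor1/\rho\rfloor$, and let $Z_0$ be independent of the states and uniform on $\{-L,\dots,L\}$. Let $Z_t$ be the point of that set nearest to $Z_{t-1}+\sigma_t$. Each $Z_t$ is uniform. Hence $e_t=\sigma_t-(Z_t-Z_{t-1})$ satisfies $\mathrm E|e_t|=1/(2L+1)\le\rho$.

Summation by parts gives, for every path,
$$\sum_{t\le\tau}\sigma_tx_t\le L+L\sum_{t\le\tau}|x_t-x_{t-1}|+\frac12\sum_{t\le\tau}|e_t| .$$
Multiply by $H$, subtract the costs using (7), and take expectations. The net gain over $\tau$ periods is at most $HL+\frac32H\rho\tau$. ∎

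### A.7 Proof of Proposition 6

Shifting the time index by one changes $\langle g\rangle$ by $O(1-\beta)$ for bounded $g$. We use this below without further comment.

**Step 1 (Floor).** Suppose an issue starts a period with excess majority $m>0$. If the state agrees with the majority, the elite earns at most $H$ on that issue. If it disagrees, the elite earns at most $(H-c(m))_+$. The expected payoff is thus at most $\frac H2+\frac12(H-c(m))_+$, and this also holds when $m=0$. By Propositions 1 and 4, a patient play satisfies
$$\big\langle(H-c(m))_+\big\rangle\ge2r^*-o(1).$$
The function on the left is at most $H\,\mathbf 1\{m<\Delta\}$, which proves the first statement.

If $\Delta\ge1-q$, then $c(m)\le H$ everywhere. Both (1) and (3) are at least $(H-c(w))/2$, so $\langle c(m)\rangle\le c(w)+o(1)$. Jensen's inequality gives $\langle m\rangle\le w+o(1)$. The majority is at most $q+m$, and $q+w=3q-1$.

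**Step 2 (Construction for part 2).** Fix small $\gamma,\eta>0$. Apply Proposition 1 or 4 to the narrower window $[a+\eta,b-\eta]$. This gives a one-issue rule, a value $r'$, and a potential $h\ge0$ that satisfies Lemma 2 and vanishes on $[0,a+\eta]$.

As $\eta\to0$, we have $r'\to r^*$. Indeed, for each $n$ the term in (1), or the maximum over $x$ in (3), is continuous in $w$, and its positive part is at most $H/(n+1)$. Also $r^*<H/2$. So for small $\gamma,\eta$ and large $d$,
$$j=\lceil(2r'/H+\gamma)d\rceil\le d.$$

Let
$$Z=\{p:\ p_i\in\{a,a+\eta\}\text{ for }i\le j,\ \ p_i=0\text{ for }i>j\}.$$
On $Z$, enact policy 1 exactly on the issues with $p_i=a+\eta$. Off $Z$, apply the one-issue rule to each issue. This is a constitution in the required class.

**Step 3 (The elite stays in $Z$).** Put $v=jH/(2d)\ge r'+\gamma H/2$ and
$$X_t=u_t+\frac1d\sum_i\big[h(p_{ti})-h(p_{t-1,i})\big].$$

- If $p_t\notin Z$, then $X_t\le\frac1d\sum_iA_{s_{ti}}(p_{t-1,i})$. Given the past, this bound has mean at most $H/2+r'$.
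- If $p_t\in Z$, then $X_t\le\frac Hd\big(j+\#\{i>j:s_{ti}=0\}\big)$. This bound has mean $H/2+v$.

Since $|A_1-A_0|\le H$, each bound has conditional standard deviation at most $H/(2\sqrt d)$. However the choice of $p_t$ depends on $s_t$, it follows that
$$\mathrm EX_t\le\frac H2+v-\frac{\gamma H}2\Pr(p_t\notin Z)+\frac H{\sqrt d}.$$
The potential telescopes, so the rent is at most $v+H/\sqrt d$.

Staying in $Z$ secures rent at least $v-c(\eta)$. A patient play therefore spends a discounted share of time at most
$$\frac{2}{\gamma H}\Big(c(\eta)+\frac H{\sqrt d}\Big)+o(1)$$
outside $Z$. Inside $Z$, the last $d-j$ issues have $m=1-q\ge\Delta$ and are not contested. Choosing $\gamma$ small, then $\eta$ small, and then $d$ large proves part 2.

**Step 4 (Pull without linking).** The problem separates across issues, so fix one. Let $f_s(p)$ be the probability of policy $s$. The unnormalized discounted value satisfies $W=(Q_0+Q_1)/2$, where
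$$Q_s(p)=\sup_{p'}\{Hf_s(p')-c(p'-p)+\beta W(p')\}.$$
Since $f_s(p')=f_s(\bar p')$ and projection onto the window shortens moves,
$$J_s(p,p'):=Hf_s(p')-c(p'-p)+\beta W(\bar p')\le Q_s(\bar p).$$

Now let $p\ge b+\varepsilon$. If $p'\ge b$, then $J_s\le L_s:=Hs+\beta W(b)$. If $p'<b$, superadditivity of $c$ gives $J_s\le Q_s(b)-c(\varepsilon)$.

The two numbers $Q_s(b)-L_s$ are nonnegative, and their average is $(1-\beta)W(b)-H/2$. By Proposition 1, this average is at least $R/2$ for $\beta$ near 1. So in at least one state, $\sup_{p'}J_s\le Q_s(b)-2\delta$, where $\delta=\frac12\min\{R/2,c(\varepsilon)\}$. The case $p\le a-\varepsilon$ is symmetric.

Averaging over states and telescoping, every strategy earns at most
$$W(\bar p_0)-\delta\sum_t\beta^{t-1}\Pr\big(m(p_{t-1})\ge\varepsilon\big).$$
Finally, $W(\bar p_0)\le W(p_0)+c(1)$. Multiplying by $1-\beta$ shows that a patient play has $\langle\mathbf 1\{m\ge\varepsilon\}\rangle\to0$. As $\varepsilon>0$ is arbitrary, $\langle m\rangle\to0$. ∎
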